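# LEARNING-AUGMENTED TCP ACKNOWLEDGMENT WITH MANY PREDICTIONS: THE RANDOMIZED CONSISTENCY–ROBUSTNESS TRADEOFF

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized algorithms for dynamic TCP acknowledgment that receive $k$ predicted request sequences and face an oblivious adversary. Without predictions, the optimal ratio is $\rho=e/(e-1)$. With two predictions, one of them exact, it is $(1+\sqrt2)/2$. We determine, up to absolute constant factors, how far below $\rho$ the consistency can be for every $k$, when the expected cost must stay below $\rho\,\mathrm{OPT}+\delta$ on all inputs. For every $\delta\in(0,1]$, the optimal consistency is

$$\rho-\Theta\big(\gamma(k\cdot\gamma^{-1}(\delta))\big),\qquad\text{where}\quad \gamma(K)=\big(1+\sqrt{2\ln\rho\,\ln K}\big)\,e^{-\sqrt{2\ln\rho\,\ln K}}.$$

Without a robustness requirement it is $\rho-\Theta(\gamma(k))$. The benefit of predictions thus decays more slowly than every power of $k$, whereas for ski rental it is $O(1/k)$. For two predictions, we also show that optimal randomized consistency forces an additive constant $\delta>1.05$, so a previously claimed guarantee with $\delta=1$ is unattainable. Finally, optimal deterministic consistency with two predictions forces robustness at least $(3+\sqrt5)/2$.

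## 1 Introduction

A learning-augmented algorithm is judged by its *consistency*, the competitive ratio when its advice is correct, and its *robustness*, the guarantee when the advice is arbitrary. Advice often comes from several sources that disagree. Gollapudi & Panigrahi (2019) studied this situation for ski rental. Recently, Anonymous (2026) extended the study to the Bahncard problem and dynamic TCP acknowledgment, with two predictions.

In dynamic TCP acknowledgment, an algorithm pays for each acknowledgment and for the time that requests spend waiting. The optimal competitive ratios are $2$ for deterministic algorithms (Dooly et al., 1998) and $\rho=e/(e-1)$ for randomized ones (Seiden, 2000; Karlin et al., 2003). These are also the ratios for ski rental. Anonymous (2026) showed that two predictions separate the problems: the optimal consistencies for TCP acknowledgment are $\sqrt2$ and $(1+\sqrt2)/2$, both smaller than for ski rental. That paper also states that the randomized optimum is compatible with the guarantee $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+1$, and it asks what happens with more predictions.

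There are thus two directions in which one could strengthen its randomized result: allowing more predictions, and shrinking the additive constant. In this paper, we show that the two directions draw on the same budget. Up to constant factors, requiring an additive constant $\delta$ has the same effect as multiplying the number of predictions by a factor that depends only on $\delta$.

### 1.1 Our contributions

Put $\lambda:=\ln\rho\approx0.4587$. For real $K\ge1$, define

$$L(K):=\sqrt{2\lambda\ln K},\qquad \gamma(K):=(1+L(K))\,e^{-L(K)}.$$

The function $\gamma$ is a decreasing bijection from $[1,\infty)$ to $(0,1]$. For $\delta\in(0,1]$, write $\kappa:=\gamma^{-1}(\delta)$. We call $\rho$ minus the consistency the *advantage* of an algorithm. All randomized bounds are against an oblivious adversary.

- **A tight tradeoff for additive robustness.** Among randomized algorithms with $k$ predictions and $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+\delta$, the best advantage is $\Theta(\gamma(k\kappa))$, uniformly in $k\ge1$ and $\delta\in(0,1]$ (Theorems 7 and 9). It is $\Theta(\delta)$ whenever $k$ is at most a fixed power of $1/\delta$. For strict robustness $\rho+\delta$, the same formula is tight within a factor $O(1+\sqrt{\ln k})$.
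- **A tight rate for randomized consistency.** With no robustness requirement, the best advantage is $\Theta(\gamma(k))$. Consequently, the smallest input distribution that certifies a lower bound of $\rho-\varepsilon$ has $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(2\lambda)\big)$ instances.
- **Robustness lower bounds for two predictions.** Randomized consistency $(1+\sqrt2)/2$ forces an additive constant above $1.05$ (Theorem 11). This contradicts the additive guarantee in Theorem 20 of Anonymous (2026). Deterministic consistency $\sqrt2$ forces robustness at least $\varphi^2$, where $\varphi$ is the golden ratio (Theorem 12). This raises that paper's lower bound of $2$ to the upper bound stated in its Theorem 16.

The main technical step is a reduction from arbitrary request sequences to chains of ski-rental problems. The reduction loses nothing as long as the threshold distributions are close to the classical one. We have not optimized the absolute constants.

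**Organization.** Section 3 gives the model. Section 4 develops the reduction and the algorithm, and Section 5 proves the matching lower bound. Section 6 treats two predictions. Two analytic lemmas are proved in the appendix.

## 2 Related work

**Multiple predictions.** Our model is that of Anonymous (2026), with $k$ predictions in place of two. Harada et al. (2026) combine $k$ online acknowledgment algorithms with regret $O(\sqrt{\mathrm{OPT}\log(k+1)}+\log(1/\varepsilon))$, while always paying at most $(2+\varepsilon)\mathrm{OPT}$. Such a bound is strong when $\mathrm{OPT}\gg\log k$. It does not give a strict ratio below $\rho$ on short instances, which are the ones that determine consistency.

**A single prediction.** Bamas et al. (2020) and Im et al. (2023) give consistent and robust acknowledgment algorithms using a predicted solution and a predicted request sequence, respectively. Neither addresses the dependence on the number of predictions.

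**Techniques.** The exponential threshold distribution and the hard distribution for discrete ski rental are classical (Karlin et al., 1994). Rapidly growing bursts are due to Seiden (2000). Our lower bound decides how finely to discretize each burst time and where to leave the predicted set. The deadline in Section 4.1 is the time at which the unit savings-threshold rule of Karlin et al. (2003) acknowledges. Their randomized algorithm samples one threshold for the whole input, whereas ours samples repeatedly from distributions that depend on the history. Lemma 1 is in the spirit of planning-horizon results for lot sizing (Wagner & Whitin, 1958). Section 6 starts from the two-request predictions of Anonymous (2026), and Theorem 12 combines them with the penalizing-suffix argument of Basiak et al. (2026).

## 3 Model and preliminaries

An instance $I$ is a finite multiset of nonnegative release times. An acknowledgment costs one and serves all pending requests. Each pending request costs one per unit of time. Arrivals at time $t$ are observed before any decision at $t$. Every request must be served, so $\mathrm{OPT}(I)\ge1$ for nonempty $I$.

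The algorithm receives instances $P_1,\dots,P_k$ in advance. It is

- *$R$-consistent* if $\mathbb E[\mathrm{ALG}(I)]\le R\,\mathrm{OPT}(I)$ whenever $I\in\{P_1,\dots,P_k\}$;
- *strictly $R$-robust* if the same inequality holds for every $I$;
- *$\delta$-additively robust* if $\mathbb E[\mathrm{ALG}(I)]\le\rho\,\mathrm{OPT}(I)+\delta$ for every $I$.

Each condition must hold for all choices of the predictions. Since $\mathrm{OPT}\ge1$, $\delta$-additive robustness implies strict $(\rho+\delta)$-robustness. A prediction is *viable* at time $t$ if it agrees with the input on all releases up to and including $t$.

**Ski rental.** Let $z$ have a continuous distribution function $F$ on $[0,1]$. Buying at time $z$ in a season of length $x\in[0,1]$ has expected cost

$$S_F(x):=\mathbb E\big[\min\{z,x\}+\mathbf 1\{z<x\}\big]=F(x)+\int_0^x(1-F(y))\,dy.$$

The classical distribution $F_0(x):=(e^x-1)/(e-1)$ satisfies $S_{F_0}(x)=\rho x$.

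## 4 A Randomized Algorithm for Many Predictions

### 4.1 Records and phases

Fix a nonempty instance $I$. Let $n(t)$ count the requests released up to and including $t$, and let $I_{>t}$ consist of the remaining requests. Define

$$\Lambda(t):=\int_0^t n(s)\,ds,\qquad \Delta(t):=\mathrm{OPT}(I)-\mathrm{OPT}(I_{>t}),$$

with $\Delta(\infty)=\mathrm{OPT}(I)$. A first acknowledgment at time $t$ costs $1+\Lambda(t)$, including latency, and lowers the remaining optimum by $\Delta(t)$. In particular, $\Delta(t)\le1+\Lambda(t)$.

When $n(t)>0$, put $D(t):=t+1/n(t)$. A release time is a *record* if $D$ is strictly smaller there than at every earlier release time. Let $t_1<\dots<t_N$ be the records, so that $t_1$ is the first release time, and put $n_i:=n(t_i)$. The *deadline* is

$$d=t_{N+1}:=D(t_N)=\min_tD(t).$$

*Phase $i$* is the interval $[t_i,t_{i+1})$. A time $t$ in this phase has *age* $n_i(t-t_i)$, and the phase has *length* $x_i:=n_i(t_{i+1}-t_i)$. For $i<N$ we have $t_{i+1}<D(t_{i+1})<D(t_i)$, so $0<x_i<1$. The last phase has length $x_N=1$.

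Phases can be recognized online: a phase ends when a new record arrives or when its age reaches one. At a time $t$ of age $x$ in phase $i$, the inequality $D(t)\ge D(t_i)$ reads

$$n(t)\le\frac{n_i}{1-x}.\tag{1}$$

**Lemma 1 (Offline inequalities).** *Some optimal schedule sends its first acknowledgment at a time $a\ge t_N$. For this $a$,*

$$\Delta(T)-\Lambda(T)\ \ge\ \begin{cases}n(T)(a-T),&T<a,\\ 1-n(a)(T-a),&a\le T\le d.\end{cases}\tag{2}$$

*In particular, $\Delta(d)\ge\Lambda(d)\ge1$.*

*Proof.* Choose an optimal schedule with the fewest acknowledgments before $t_N$, and suppose it has at least one. Let $s$ be the last of them and let $b\ge t_N$ be the next acknowledgment.

If $b\le D(s)$, delete the acknowledgment at $s$. This saves one and adds latency at most $n(s)(b-s)\le1$.

Otherwise $b>D(s)\ge D(t_N)$, so $b-t_N>1/n_N$. Move the acknowledgment from $s$ to $t_N$. Since $D(t_N)\le D(s)$, this adds latency at most $n(s)(t_N-s)\le1-n(s)/n_N$. It saves latency $(n_N-n(s))(b-t_N)\ge1-n(s)/n_N$. Both cases contradict the choice of schedule.

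If $T<a$, removing the requests released by $T$ saves $\Lambda(T)+n(T)(a-T)$ and leaves a schedule for $I_{>T}$.

If $a\le T\le d$, remove those requests and all acknowledgments up to $T$. This saves at least the schedule's cost through $T$. Relative to $\Lambda(T)$, an acknowledgment at $s\le T$ adds one to that cost and subtracts at most $n(s)(T-s)$. The latter quantity is at most one, because $T\le d\le D(s)$. Keeping only the contribution of $a$ proves (2).

Both bounds in (2) are nonnegative, and $\Lambda(d)\ge x_N=1$. □

### 4.2 Perturbing the threshold distribution

We want to pay less than $\rho x$ on some phase lengths, in exchange for paying more on others. Fix $\alpha:=1/200$. A *profile* is an $\alpha$-Lipschitz function $h:[0,1]\to\mathbb R$ such that

$$h(0)=0,\qquad \int_0^1e^{-x}h(x)\,dx+\frac{h(1)}e\le0.\tag{3}$$

**Lemma 2 (Realizing a profile).** *For every profile $h$ there is a continuous distribution function $F$ on $[0,1]$ with $S_F(x)\le\rho x-h(x)$ for all $x\in[0,1]$, and*

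$$\rho\,(x-F(x))\ \ge\ \frac{x}{1-x}\int_x^1(1-F(y))\,dy\qquad(0\le x<1).\tag{4}$$

*For $h=0$, one may take $F=F_0$.*

The proof is in Section A.1. Inequality (4) pays for requests that arrive during the last phase without creating a record.

**Lemma 3 (Last-phase inequality).** *Let $F$ be a continuous distribution function on $[0,1]$ satisfying (4). Draw $z$ from $F$ and put $T=t_N+z/n_N$. Then*

$$\rho\,\mathbb E[\Delta(T)-\Lambda(t_N)]-\mathbb E[1+\Lambda(T)-\Lambda(t_N)]\ \ge\ \rho-S_F(1).$$

*Proof.* Put $\ell:=\Lambda(T)-\Lambda(t_N)$. The left side is the expectation of

$$Q:=(\rho-1)\ell-1+\rho\,(\Delta(T)-\Lambda(T)).$$

Take $a$ from Lemma 1 and put $x:=n_N(a-t_N)\ge0$. If $z<x$, then $\ell\ge z$, and (2) gives $\Delta(T)-\Lambda(T)\ge x-z$. Hence $Q\ge\rho x-1-z$. Since $S_F(1)=1+\mathbb E z$, this proves the lemma when $x\ge1$.

Suppose $x<1$, and put $\eta:=n(a)/n_N-1$. By (1), $0\le\eta\le x/(1-x)$. When $z\ge x$, we have

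$$\ell\ge z+\eta(z-x),\qquad \Delta(T)-\Lambda(T)\ge1-(1+\eta)(z-x).$$

Therefore $Q\ge\rho+\rho x-1-z-\eta(z-x)$. Combining the two ranges of $z$,

$$\mathbb E Q\ \ge\ \rho-S_F(1)+\rho\,(x-F(x))-\eta\int_x^1(1-F(y))\,dy.$$

The claim follows from (4). □

### 4.3 A baseline that restarts

At each record $t_i$, the algorithm BASE independently draws $z_i$ from $F_0$. It acknowledges at time $t_i+z_i/n_i$, unless another record has arrived by then. After its first acknowledgment, at time $T$, it restarts on $I_{>T}$ and computes the records afresh.

**Lemma 4 (Baseline guarantees).** *Fix a time $t$. Let $T'$ be the first acknowledgment of BASE at or after $t$, with $T'=\infty$ if there is none.*

1. *The expected cost through $T'$ is at most $\rho\,\mathbb E\Delta(T')$. In particular, BASE is $\rho$-competitive.*
2. *The expected cost strictly before $t$ is at most $\rho\Lambda(t)$.*
3. *The expected latency accumulated between $t$ and $T'$ is at most $e-1$.*

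*Proof.* **Part 1.** We first show that the first acknowledgment $T$ satisfies

$$\mathbb E[\rho\Delta(T)-1-\Lambda(T)]\ge0.\tag{5}$$

The expression in brackets is the sum, over the phases reached by time $T$, of

$$Q_i:=(\rho-1)\ell_i+\mathbf 1\{z_i<x_i\}\big(\rho(\Delta(T)-\Lambda(T))-1\big).$$

Here $\ell_i\ge\min\{z_i,x_i\}$ is the latency accumulated in phase $i$ before $T$. If $i<N$ and $z_i<x_i$, then $T<t_{i+1}\le a$, so (2) gives $\Delta(T)-\Lambda(T)\ge x_i-z_i$. Thus, for $i<N$,

$$Q_i\ge\rho x_i-\min\{z_i,x_i\}-\mathbf 1\{z_i<x_i\}.$$

Conditional on reaching phase $i$, the right side has mean zero. For $i=N$, the conditional mean of $Q_i$ is nonnegative by Lemma 3. This proves (5).

The run consists of at most $|I|$ segments, each ending with an acknowledgment. Inequality (5) applies to each segment conditionally on its start. A segment is counted in the cost through $T'$ exactly when all earlier acknowledgments precede $t$, which is determined before the segment starts. Summing over these segments, the decreases in the remaining optimum telescope to $\Delta(T')$. Taking $t$ large gives competitiveness.

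**Part 2.** Replace the requests released at or after $t$ by $M$ requests at $t$. This does not change the run before $t$.

If BASE has pending requests just before $t$, then almost surely the $D$-value of its current record exceeds $t$. Only finitely many such values are possible, so for large $M$ they all exceed $t+1/M$. Hence $t$ is almost surely a record for the current segment, whether or not requests are pending. From $t$ onward, BASE then pays $S_{F_0}(1)=\rho$ in expectation.

The modified instance has optimum at most $\Lambda(t)+1$. Apply Part 1 and subtract $\rho$.

**Part 3.** By (1), latency accumulates at rate at most $1/(1-x)$ per unit of age. Convexity gives $e^{1-x}-1\le(e-1)(1-x)$, which is equivalent to

$$\frac{1-F_0(x)}{1-x}\le(e-1)F_0'(x).$$

Integrate this over the part of a phase that lies after $t$. Conditional on entering that part with the threshold not yet reached, the expected latency until the phase ends or BASE acknowledges is at most $e-1$ times the probability that it acknowledges there. Now sum over the phases up to $T'$. The unconditional acknowledgment probabilities add up to at most one. □

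### 4.4 Rounds

Our algorithm works in *rounds*, each of which begins and ends with no pending requests. Within a round, $I$ denotes the part of the input not served in earlier rounds. The notation of Section 4.1 refers to this $I$ throughout the round. In particular, $n(t)$ continues to count requests that the round has already served.

A **passive round** sends one acknowledgment, at $T^*:=d$.

An **active round** selects a profile $h_i$ at each record $t_i$, using only the predictions and the arrivals so far. It draws $z_i$ from the distribution given by Lemma 2. If $z_i<x_i$, it acknowledges at $T_i:=t_i+z_i/n_i$ and starts a fresh copy of BASE on $I_{>T_i}$.

- If $i<N$, this copy is discarded at $t_{i+1}$, and its pending requests remain pending.
- If $i=N$, the copy continues until its first acknowledgment $T^*$ at or after $d$, which ends the round. If there is no such acknowledgment, all requests have been served and we put $T^*=\infty$.

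Both kinds of round can be executed online. The *gain* of a round is $G:=\rho\Delta(T^*)-(\text{cost of the round})$.

**Lemma 5 (Reduction to ski rental).** *An active round has $\mathbb EG\ge\sum_{i=1}^Nh_i(x_i)$. A passive round has $G\ge(\rho-1)\Lambda(d)-1$. Both satisfy $\mathbb E\Delta(T^*)\le5\Lambda(d)$.*

*Proof.* The claims for a passive round follow from $1\le\Lambda(d)\le\Delta(d)\le\Lambda(d)+1$.

Consider phase $i<N$ of an active round. The requests released by $t_i$, together with the possible acknowledgment at $T_i$, cost at most $\min\{z_i,x_i\}+\mathbf 1\{z_i<x_i\}$ during this phase. This has mean at most $\rho x_i-h_i(x_i)$.

Later requests accumulate latency at rate $n(t)-n_i$ until $T_i$ or the end of the phase. If BASE is started, Lemma 4(2) bounds its expected cost by $\rho\int_{T_i}^{t_{i+1}}(n(t)-n_i)\,dt$. The expected cost of the phase is therefore at most

$$\rho x_i-h_i(x_i)+\rho\int_{t_i}^{t_{i+1}}(n(t)-n_i)\,dt=\rho\big(\Lambda(t_{i+1})-\Lambda(t_i)\big)-h_i(x_i).$$

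The cost from $t_N$ through $T_N$ is at most $1+\Lambda(T_N)-\Lambda(t_N)$. By Lemmas 2 and 3, its mean is at most $\rho\,\mathbb E\Delta(T_N)-\rho\Lambda(t_N)-h_N(1)$. By Lemma 4(1), the rest of the round has expected cost at most $\rho\,\mathbb E[\Delta(T^*)-\Delta(T_N)]$. Adding these bounds and using $\Lambda(t_1)=0$ proves the claim about the gain.

Finally, any requests released in $(d,T^*]$ can be served by one acknowledgment at $T^*$. Their latency is at most the latency that BASE accumulates between $d$ and $T^*$. Lemma 4(3) thus gives $\mathbb E[\Delta(T^*)-\Delta(d)]\le e$. Hence $\mathbb E\Delta(T^*)\le\Lambda(d)+1+e\le5\Lambda(d)$. □

### 4.5 An algorithm with an optimal tradeoff

We choose the profiles using the potential $g(K):=c\,\gamma(K)$, where $c:=10^{-7}$. Intuitively, $g(K)$ is the gain that can still be secured when the viable predictions have total weight $K$. A phase may run at a loss if it eliminates enough predictions.

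**Lemma 6 (Potential inequality).** *Let $K\ge1$ and $m\ge0$. Let $\xi_1,\dots,\xi_m\in(0,1)$ have weights $K_1,\dots,K_m\ge1$ with $\sum_jK_j\le K$. There is a profile $h$ such that*

$$h(\xi_j)\ge g(K)-g(K_j)\ \text{ for all }j,\qquad h(1)=g(K),\qquad h\ge g(K)-\tfrac12\gamma(K).\tag{6}$$

The profile is constructed explicitly in Section A.2.

**The weighted-prediction algorithm.** Give each prediction weight $\kappa=\gamma^{-1}(\delta)$. Let $W(t)$ be the total weight of the predictions viable at $t$, and put $\beta:=g(k\kappa)/2$.

At the first release time $t_1$ of a round, if $W(t_1)=0$, run BASE on all remaining input. Otherwise, run a passive round with probability $\beta$ and an active round with probability $1-\beta$.

In an active round, use $h_i=0$ if $W(t_i)=0$. If $W(t_i)>0$, then each viable prediction, restricted to its requests from $t_1$ onward, has the same first $i$ records as the input. It therefore predicts a length for phase $i$. Let $\xi_1,\dots,\xi_m$ be the distinct predicted lengths below one, and let $K_j$ be the total weight predicting $\xi_j$. Take $h_i$ from Lemma 6 with $K=W(t_i)$.

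**Theorem 7 (Upper bound).** *For every $k\ge1$ and $\delta\in(0,1]$, the weighted-prediction algorithm is $\delta$-additively robust and $\big(\rho-c\,\gamma(k\kappa)/20\big)$-consistent.*

*Proof.* Fix the input, and condition on the start of a round with $W(t_1)>0$. Write $W_i:=W(t_i)$. If $i<N$ and $W_{i+1}>0$, every prediction viable at $t_{i+1}$ predicted the correct length for phase $i$. So $x_i=\xi_j$ for some $j$ with $K_j\ge W_{i+1}$. Since $g$ is decreasing,

$$h_i(x_i)\ge g(W_i)-g(W_{i+1}).\tag{7}$$

Suppose first that $W_N>0$. Then $h_N(1)=g(W_N)$, and (7) telescopes to $\sum_ih_i(x_i)\ge g(W_1)\ge2\beta$. Averaging over the two kinds of round and applying Lemma 5,

$$\mathbb EG\ \ge\ 2\beta(1-\beta)+\beta\big((\rho-1)\Lambda(d)-1\big)\ \ge\ \beta(\rho-1)\Lambda(d)\ \ge\ \frac\beta{10}\,\mathbb E\Delta(T^*).\tag{8}$$

Suppose instead that $W_N=0$, and let $j$ be the last index with $W_j>0$. Use (7) before phase $j$ and the last inequality of (6) in phase $j$. Later profiles are zero. Since $W_j\ge\kappa$,

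$$\sum_ih_i(x_i)\ge g(W_1)-\tfrac12\gamma(W_j)\ge-\delta/2.$$

Thus $\mathbb EG\ge-\delta/2-\beta\ge-\delta$. Each run has at most one round of this second type.

There are at most as many rounds as requests. Any final use of BASE has nonnegative expected gain by Lemma 4(1). The decreases in the remaining optimum add up to $\mathrm{OPT}$, so the gains add up to $\rho\,\mathrm{OPT}-\mathrm{ALG}$. This proves additive robustness.

If some prediction is exact, (8) applies to every round. Summing it gives $\mathbb E[\mathrm{ALG}]\le(\rho-\beta/10)\,\mathrm{OPT}$. □

## 5 Matching Lower Bound

### 5.1 Burst distributions

Fix positive integers $m_1,\dots,m_H$ with $m_H=1$, and an integer $M\ge2$. Let $X_1,\dots,X_H$ be independent, where $X_i$ takes values in $\{1/m_i,\dots,(m_i-1)/m_i,\infty\}$ and

$$\Pr[X_i>j/m_i]=(1-1/m_i)^j\qquad(0\le j<m_i).$$

In particular, $X_i=\infty$ when $m_i=1$.

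Burst $i$ consists of $M^i$ simultaneous requests, and burst 1 is released at a fixed time. After burst $i$, the input ends if $X_i=\infty$. Otherwise burst $i+1$ follows $X_i/M^i$ time units later. Let $J$ be the number of bursts, and put $Y:=\sum_{i\le J}\min\{X_i,1\}$.

**Lemma 8 (Burst inequalities).** *We have $\Pr[J>i]\le\rho^{-i}$ and $\mathrm{OPT}\le\min\{J,\frac M{M-1}Y\}$. Every online algorithm, given any fixed predictions, satisfies*

$$\mathbb E[\mathrm{ALG}]\ \ge\ \rho\,\mathbb EY-\sum_{i=1}^H\frac{\rho^{-i}}{m_i}.$$

*Proof.* We have $\Pr[X_i=\infty]=(1-1/m_i)^{m_i-1}\ge1/e$, which gives the bound on $J$. Acknowledging every burst costs $J$. Acknowledging only the last burst costs at most $\frac M{M-1}Y$.

Condition on the algorithm's random bits and on the history through the release of burst $i$. Suppose that, with no further arrivals, the algorithm would wait $z/M^i$ before acknowledging. From this release until just before the next one, or forever if there is none, it pays at least $\min\{X_i,z\}+\mathbf 1\{X_i>z\}$. The mean of this quantity is

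$$\int_0^z\Pr[X_i>y]\,dy+\Pr[X_i>z].$$

This equals one at each point $z=j/m_i$ with $0\le j<m_i$. It increases between these points and after the last one. Hence $\mathbb E[\mathrm{ALG}]\ge\sum_i\Pr[J\ge i]$.

On the other hand,

$$\mathbb E\min\{X_i,1\}=1-(1-1/m_i)^{m_i}\le\frac1\rho+\frac1{e\,m_i}.$$

Therefore $\rho\,\mathbb EY-\mathbb E[\mathrm{ALG}]\le\sum_i\rho^{2-i}/(e\,m_i)$. The lemma follows because $\rho^2<e$. □

A single variable $X_i$ with $m_i=k$, viewed as a season length, shows that the advantage for ski rental with $k$ predictions is $O(1/k)$. For TCP acknowledgment, the grid sizes at successive levels multiply.

### 5.2 Choosing the predictions

We predict exactly the instances that end early. Consistency constrains the algorithm on these instances, and robustness constrains it on the rest.

**Theorem 9 (Lower bound).** *Let $k\ge1$ and $\delta\in(0,1]$. Suppose a randomized algorithm with $k$ predictions is $(\rho-\varepsilon)$-consistent, where $\varepsilon\ge0$.*

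1. *If it is $\delta$-additively robust, then $\varepsilon\le12\,\gamma(k\kappa)$.*
2. *If it is strictly $(\rho+\delta)$-robust, then $\varepsilon\le12(1+\sqrt{\ln k})\,\gamma(k\kappa)$.*
3. *In all cases, $\varepsilon\le5\,\gamma(k)$.*

*Proof.* Put $L:=L(k\kappa)$ and $L_0:=L(\kappa)$, and define

$$r:=\left\lfloor\frac{L-L_0}\lambda\right\rfloor,\qquad m_i:=\lfloor e^{L-\lambda i}\rfloor\quad(1\le i\le r).$$

Then $m_i\ge\max\{1,e^{L-\lambda i}/2\}$, and

$$\sum_{i\le r}\ln m_i\le\frac1\lambda\int_{L_0}^Ls\,ds=\ln k.$$

Whatever later parameters we choose, the number of instances with $J\le r+1$ is

$$\sum_{j=0}^r\ \prod_{i\le j}(m_i-1)\ \le\ \prod_{i\le r}m_i\ \le\ k.$$

Give these instances to the algorithm as predictions, with repetitions if necessary. Our choices also ensure

$$\sum_{i\le r}\frac{\rho^{-i}}{m_i}\le2re^{-L},\qquad \delta\rho^{-(r+1)}\le(1+L_0)e^{-L}.\tag{9}$$

Fix $\zeta>0$. Take $H$, the parameters $m_{r+1},\dots,m_{H-1}$, and $M$ sufficiently large. Since $\mathbb EY\le\mathbb EJ\le e$, Lemma 8 gives

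$$\mathbb E[\rho\,\mathrm{OPT}-\mathrm{ALG}]\le2re^{-L}+\zeta.\tag{10}$$

On each predicted instance, $\rho\,\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\ge\varepsilon$. These instances have total probability at least $\Pr[J=1]\ge1/e$.

**Part 1.** The other instances have total probability at most $\rho^{-(r+1)}$, and on each of them $\rho\,\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\ge-\delta$. Combining (9) and (10) and letting $\zeta\to0$,

$$\varepsilon/e\ \le\ (2r+1+L_0)e^{-L}\ \le\ (2/\lambda)\,\gamma(k\kappa).$$

The claim follows from $2e/\lambda<12$.

**Part 2.** On an unpredicted instance, we now have $\rho\,\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\ge-\delta J$. The tail bound in Lemma 8 gives $\mathbb E[J\,\mathbf 1\{J>r+1\}]\le(r+1+e)\rho^{-(r+1)}$. Hence

$$\varepsilon/e\ \le\ \big(2r+(r+1+e)(1+L_0)\big)e^{-L}\ \le\ (r+2/\lambda)\,\gamma(k\kappa).$$

Since $L-L_0\le L(k)$, we have $r\le2.1\sqrt{\ln k}$, which proves the claim.

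**Part 3.** Use $\kappa=1$ and $H=r+1$, so that every instance is predicted. For large $M$, Lemma 8 and (9) give

$$\varepsilon\le\mathbb E[\rho\,\mathrm{OPT}-\mathrm{ALG}]\le(2r+2)e^{-L}\le5\gamma(k).\qquad\square$$

Theorems 7 and 9 give the tradeoffs stated in Section 1.1. Taking $\delta=1$ in Theorem 7 gives the rate without a robustness requirement.

**Corollary 10.**

1. *For fixed $C$ and $k\le\delta^{-C}$, the best advantage under $\delta$-additive robustness is $\Theta(\delta)$.*
2. *Under $\delta$-additive robustness, a constant fraction of the unconstrained advantage is attainable if and only if $\ln(1/\delta)=O(1+(\ln k)^{1/4})$.*
3. *Consider input distributions on which every online algorithm has $\mathbb E[\mathrm{ALG}]\ge(\rho-\varepsilon)\,\mathbb E[\mathrm{OPT}]$. As $\varepsilon\to0$, their minimum support size is $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(2\lambda)\big)$.*

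*Proof.* Increasing $L$ by $v\ge0$ multiplies $(1+L)e^{-L}$ by a factor between $e^{-v}$ and $(1+v)e^{-v}$. We also have

$$L(k\kappa)^2=L(k)^2+L(\kappa)^2,\qquad \ln(1/\delta)\le L(\kappa)\le2\ln(1/\delta)+1.$$

In Part 1, these facts give $L(k\kappa)-L(\kappa)\le\lambda C$. For Part 2, the difference $L(k\kappa)-L(k)$ is bounded exactly when $L(\kappa)^2=O(1+L(k))$.

For Part 3, use a support of size $k$ as the predictions in Theorem 7, with $\delta=1$. This forces $c\,\gamma(k)/20\le\varepsilon$. Conversely, the distribution in Theorem 9(3) works once $5\gamma(k)\le\varepsilon$. Both thresholds have $L(k)=(1+o(1))\ln(1/\varepsilon)$. □

## 6 Robustness Lower Bounds for Two Predictions

The preceding results determine the advantage up to constant factors. We now ask what robustness is possible when the consistency for $k=2$ is exactly optimal.

**Theorem 11 (Randomized lower bound).** *If an algorithm with two predictions is $\frac{1+\sqrt2}2$-consistent and $\delta$-additively robust, then*

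$$\delta\ \ge\ 1+\frac1{\sqrt2}-\rho\,(\sqrt2-1)\ >\ 1.05.$$

*Proof.* Put $\tau:=\sqrt2-1$ and use $P_1=\{0\}$ and $P_2=\{0,\tau\}$. Their optima are $1$ and $\sqrt2$. Let $q$ be the probability of acknowledging before $\tau$.

On $P_1$, the expected cost is at least $1+(1-q)\tau$ and at most $1+\tau/2$. Hence $q\ge1/2$.

On $P_2$, let $V$ be the latency of the second request. Consistency requires

$$2q+\sqrt2\,(1-q)+\mathbb EV\ \le\ 1+1/\sqrt2.$$

Therefore $q=1/2$, and $V=0$ almost surely. So the algorithm has paid $1+1/\sqrt2$ in expectation by time $\tau$.

Now let the input be $P_2$ followed by a burst distribution starting at time $\tau+1/M$. Let $H$, $m_1,\dots,m_{H-1}$ and $M$ tend to infinity. Lemma 8, applied to the cost incurred from the first burst onward, gives

$$\mathbb E[\mathrm{ALG}]\ge1+1/\sqrt2+\rho\,\mathbb EY-o(1).$$

All bursts arrive within $O(1/M)$ of $\tau$. One acknowledgment at the last burst therefore shows $\mathbb E[\mathrm{OPT}]\le\tau+\mathbb EY+o(1)$. The theorem follows from $\delta\ge\mathbb E[\mathrm{ALG}-\rho\,\mathrm{OPT}]$. □

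Thus no algorithm satisfies both inequalities (86) and (87) in Theorem 20 of Anonymous (2026). The strict robustness bound $1+\rho$ is derived there from (87). Theorem 11 does not rule that bound out, but it would need a different proof.

**Theorem 12 (Deterministic lower bound).** *If a deterministic algorithm with two predictions is $\sqrt2$-consistent and strictly $R$-robust, then $R\ge\varphi^2=(3+\sqrt5)/2$.*

*Proof.* Use $P_1=\{0\}$ and $P_2=\{0,\tau\}$, now with $\sqrt2-1<\tau<1$. Consistency on $P_1$ forces a first acknowledgment at some time $z_1\le\sqrt2-1<\tau$. Consistency on $P_2$ then gives $2+z_1\le\sqrt2(1+\tau)$. Hence $z_1\to0$ as $\tau\downarrow\sqrt2-1$.

We continue with the penalizing suffix of Basiak et al. (2026). Regard the initial request as burst 1. Shortly after the algorithm acknowledges burst $i$, release burst $i+1$ with $M^i$ requests. Let $z_i$ be the total latency of burst $i$, and put $y_j:=1+\sum_{i\le j}z_i$.

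Fix $\zeta>0$. Choose $M$ large, and choose the gaps between acknowledgments and subsequent releases to decrease sufficiently fast. Then, for every $j\ge1$, the instance ending with burst $j+1$ can be served by one acknowledgment at total cost at most $(1+\zeta)y_j$. With $R':=(1+\zeta)R>1$, robustness implies

$$y_{j+1}+j\le R'y_j\qquad(j\ge1).$$

Divide by $(R')^j$ and sum over $j$. This gives

$$1+z_1=y_1\ \ge\ \sum_{j\ge1}\frac j{(R')^j}=\frac{R'}{(R'-1)^2}.$$

Letting $\zeta\to0$ and $\tau\downarrow\sqrt2-1$ yields $(R-1)^2\ge R$. Since $R\ge1$, we conclude that $R\ge\varphi^2$. □

## 7 Closing Remarks

For randomized TCP acknowledgment, the number of predictions and the additive robustness constant affect the best advantage only through the product $k\cdot\gamma^{-1}(\delta)$, up to constant factors.

Two gaps remain. For strict robustness $\rho+\delta$, our bounds differ by a factor $O(1+\sqrt{\ln k})$. A strictly robust algorithm may risk more as the optimum grows, and ours does not use this freedom. For two predictions, we do not know whether the constant in Theorem 11 is attainable at optimal consistency.

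## A Deferred Proofs

### A.1 Realizing a profile

*Proof of Lemma 2.* The function $x\mapsto\alpha x$ dominates $h$, and it makes the integral expression in (3) positive. Replacing $h$ by a convex combination of these two functions, we may assume that (3) holds with equality. This replacement can only increase $h$. Define

$$u(x):=-h(x)-\int_0^xe^{x-y}h(y)\,dy,\qquad F:=F_0+u.$$

Then $u(0)=0$, and equality in (3) gives $u(1)=0$. Since $|h(y)|\le\alpha y$, almost everywhere we have

$$|u'(x)|\le\alpha+\alpha x+\alpha(e^x-1-x)=\alpha e^x<F_0'(x).$$

So $F$ is a continuous distribution function on $[0,1]$. Differentiation shows that $\int_0^xu(y)\,dy=-\int_0^xe^{x-y}h(y)\,dy$. Consequently,

$$S_F(x)=\rho x+u(x)-\int_0^xu(y)\,dy=\rho x-h(x).$$

It remains to prove (4), which is trivial at $x=0$. For $0<x<1$, let $\psi_F(x)$ be its left side minus its right side. Direct calculation gives

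$$\psi_{F_0}(x)=\frac{x(1-x)}{e-1}\,\big(\rho A(x)-B(x)\big),$$

where

$$A(x):=\frac{(e-1)x+1-e^x}{x(1-x)}=\sum_{j\ge2}\frac{1+x+\dots+x^{j-2}}{j!}\ \ge\ (e-2)+\left(e-\tfrac52\right)x$$

and

$$B(x):=\frac{e^x-ex}{(1-x)^2}=\int_0^1(1-v)\,e^{1-v(1-x)}\,dv\ \le\ 1+\left(\tfrac e2-1\right)x.$$

The last inequality holds because the integral is convex in $x$, with endpoint values $1$ and $e/2$. Thus $\rho A(x)-B(x)\ge0.136-0.014x\ge0.122$, and $\psi_{F_0}(x)\ge0.07\,x(1-x)$.

The derivative bound and $u(0)=u(1)=0$ give $|u(x)|\le e\alpha\min\{x,1-x\}$. Hence

$$|u(x)|\le2e\alpha\,x(1-x),\qquad \int_x^1|u(y)|\,dy\le\tfrac12e\alpha(1-x)^2.$$

It follows that

$$|\psi_F(x)-\psi_{F_0}(x)|\le\left(2\rho+\tfrac12\right)e\alpha\,x(1-x)\le0.05\,x(1-x).$$

Therefore $\psi_F\ge0$. □

### A.2 The potential inequality

*Proof of Lemma 6.* Put $\xi_0:=0$ and $K_0:=K$. Define

$$w(x):=\min\Big\{\tfrac12\gamma(K),\ \ \alpha(1-x),\ \ \min_{0\le j\le m}\big(g(K_j)+\alpha|x-\xi_j|\big)\Big\},\qquad h:=g(K)-w.$$

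The function $w$ is $\alpha$-Lipschitz, and $w(1)=0$. Also $w(0)=g(K)$, because $g(K)\le g(K_j)$ and $c\le\alpha$. So $h(0)=0$ and (6) holds. The remaining condition in (3) is equivalent to

$$\int_0^1e^{-x}w(x)\,dx\ \ge\ g(K).\tag{11}$$

Write $L:=L(K)$.

**Case 1: $L\le2+\lambda$.** Here $m\le K<750$ and $\gamma(K)/2>\alpha$. Thus $w(x)$ is at least $\alpha$ times the distance from $x$ to $\{0,1,\xi_1,\dots,\xi_m\}$. That distance has integral at least $1/(4(m+1))$. The left side of (11) is therefore at least $\alpha/(3000e)>c\ge g(K)$.

**Case 2: $L>2+\lambda$.** Choose $s>1$ with $L=s+\lambda+1/s$. Define $K'$ by $L(K')=s$, and put

$$y:=g(K')=c(1+s)e^{-s}.$$

Since $e^{-s}\le e^{1+\lambda}e^{-L}\le5e^{-L}$, we have $y\le\gamma(K)/2$.

We first bound how far $w$ falls below $y$. As a function of $\ln K$, the potential $g(K)$ has derivative $-c\lambda e^{-L(K)}$. For $K_j\ge K'$, this gives $y-g(K_j)\le c\lambda e^{-s}\ln(K_j/K')$. For $K_j<K'$, we have $g(K_j)>y$. Since $(\ln v)^2\le v$ for $v\ge1$, in both cases

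$$(y-g(K_j))_+^2\ \le\ c^2\lambda^2e^{-2s}\,\frac{K_j}{K'}.$$

Moreover,

$$\ln\frac K{K'}=\frac{L^2-s^2}{2\lambda}=s+\frac1\lambda+\frac{(\lambda+1/s)^2}{2\lambda}\le s+5.$$

Using $\sum_{j=0}^mK_j\le2K$, we obtain

$$\sum_{j=0}^m(y-g(K_j))_+^2\ \le\ 2\lambda^2e^5c^2e^{-s}\ \le\ 63\,c^2e^{-s}.$$

We also have $y^2/2\le c^2e^{-s}$, because $(1+s)^2e^{-s}\le4/e$.

The term $g(K_j)+\alpha|x-\xi_j|$ cuts a triangle of area at most $(y-g(K_j))_+^2/\alpha$ below the level $y$. The term $\alpha(1-x)$ cuts one of area at most $y^2/(2\alpha)$. Hence

$$\int_0^1(y-w(x))_+\,dx\ \le\ \frac{64c^2e^{-s}}\alpha\ \le\ 0.01\,c\,e^{-L}.$$

On the other hand, $e^{1/s}\ge1+1/s$ gives

$$\frac y\rho-g(K)=c\,e^{-L}\Big((1+s)e^{1/s}-1-s-\lambda-\frac1s\Big)\ \ge\ (1-\lambda)\,c\,e^{-L}.$$

Since $\int_0^1e^{-x}\,dx=1/\rho$ and $1-\lambda>0.01$, we conclude that

$$\int_0^1e^{-x}w(x)\,dx\ \ge\ \frac y\rho-\int_0^1(y-w(x))_+\,dx\ \ge\ g(K).$$

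This proves (11). □
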